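# Minimax Density Estimation from the Ranks of Spatial Neighbors under a Gaussian Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the neighbors of a location can contribute to estimating its density when their distributions need not resemble it. The data are $n$ independent years at $L$ locations linked by a Gaussian copula. The target density is positive and Hölder smooth of order $\beta\ge2$ near the point of interest. We show that reweighting the kernel estimator by the ranks of the panel can improve its rate of convergence.

For every known correlation matrix with nonnegative partial correlations and conditional standard deviations at least $(\log n)^2/n$, we determine the pointwise minimax risk up to constants. It is governed by a kriging variance. For rough Matérn-type fields on a lattice in a fixed square, we obtain the minimax rate for all $L$. The squared error falls from $n^{-2\beta/(2\beta+1)}$ to $n^{-1}$ once $L$ reaches an explicit power of $n$. Given $\beta$ and the roughness index, an explicit estimator attains this rate in probability without knowing the correlation function.

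## 1 Introduction

Many economic decisions rest on a density that must be estimated from a short record. Crop insurance is a leading case: each county has a few decades of yields, but many counties are observed in the same years. It is therefore common to borrow information across locations (Goodwin and Ker, 1998; Racine and Ker, 2006).

Our starting point is a study of Iowa corn yields, cited below as [S]. It reweights the Kernel Density Estimator (KDE) of a county by empirical likelihood so as to match the spline moments of nearby counties. Following Chen (1997), it shows that a fixed number of correct moments lowers the variance by a term of order $n^{-1}$; see also Oryshchenko and Smith (2019). The leading variance is unchanged, and the borrowed moments are credible only when the densities are similar. It remains unclear how much spatial information is worth, and whether similarity is needed to use it.

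We answer these questions for a Gaussian copula with unrestricted marginals, a standard model in geostatistics (Bücher and Klein, 2026). The neighbors then share the shocks of the target location, and only their ranks are comparable with it. Suppose that, by chance, unusually many years fall in a narrow quantile range. The KDE shows a spurious bump there. Those same years also change rank unusually often from one location to the next, because they have many close competitors. A true bump in the density has no such effect, since ranks do not depend on the marginals. Rank movements thus reveal the sampling error of the KDE, and weights can remove it.

The efficiency theory of Gaussian copulas mainly concerns the correlation parameters in fixed dimension (Klaassen and Wellner, 1997; Hoff et al., 2014; Segers et al., 2014). Two results on marginals are closest to ours. Chen et al. (2006) use a smooth parametric copula to reduce the asymptotic variance of smooth functionals of the marginals. Einmahl and van den Akker (2011) construct a special non-smooth copula under which the marginal distribution functions can be estimated at rate $\log n/n$. Parametric rates for densities are also known for continuously observed stationary processes (Castellana and Leadbetter, 1986), where every observation has the target density. We know of no earlier rate improvement for a density under a Gaussian copula with unrelated marginals.

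We make three contributions, all for a locally positive density of smoothness $\beta\ge2$.

First, we construct positive rank-based weights for a known correlation matrix whose conditional standard deviations are at least $(\log n)^2/n$. We bound the variance of the weighted KDE with no restriction on $L$.

Second, we show that the resulting rate is minimax among all estimators when the partial correlations are also nonnegative. This covers conditional autoregressions with nonnegative weights on arbitrary graphs. We also find the minimax rate for rough Matérn-type fields on a planar lattice. Under exponential correlation, the mean squared error has order $(n^3L)^{-2\beta/(6\beta+7)}$ between $L=n^{4/(2\beta+1)}$ and $L=n^{7/(2\beta)}$, and order $n^{-1}$ thereafter.

Third, we attain the lattice rates in probability when only the roughness index of the correlation function is known.

Section 2 introduces the weights and Section 3 gives the minimax rates. Section 4 treats unknown correlation, and Section 5 concludes. All proofs are in the appendices.

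## 2 Rank-Weighted Kernel Density Estimation

Let $\mathcal L$ be a set of $L$ locations containing the target location $0$. We observe

$$X_{il}=F_l^{-1}\{\Phi(Z_{il})\},\qquad i=1,\dots,n,\quad l\in\mathcal L. \tag{2.1}$$

The latent rows $\mathbf Z_i=(Z_{il})_l$ are independent $N(0,R)$ vectors, where $R$ is a nonsingular correlation matrix. The $F_l$ are unknown continuous distribution functions, and $\Phi,\phi$ are the standard normal distribution function and density. Write

$$\Omega=R^{-1},\qquad \rho_l=R_{0l},\qquad \Gamma=R-\rho\rho^\top .$$

We estimate the density $f$ of $F_0$ at a point $x$. Let $\mathcal F$ be the class of continuous distribution functions having a density on $[x-1,x+1]$ such that:

- the density is at least $1/B$;
- its derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $B$;
- the last of these is Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $B$.

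Throughout, $\beta\ge2$, $F_0\in\mathcal F$, and $B$ exceeds a constant depending on $\beta$. Nothing further is assumed about the other $F_l$.

The kernel $K$ is twice continuously differentiable and supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for integers $1\le j<\beta$. Put $K_h=K(\cdot/h)/h$. The KDE

$$\hat f(x)=\frac1n\sum_i K_h(x-X_{i0})$$

has bias $O(h^\beta)$ and, for small $h$, variance of order $(nh)^{-1}$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\beta,B,K$, and on $H,M$ once these are introduced. All results hold for $n$ above a threshold depending on the same quantities.

Let $U_i=\Phi(Z_{i0})$, and let $\ell_i$ be the length of the set of points in $[0,1]$ that are nearer to $U_i$ than to any other $U_j$. These unobservable lengths are very accurate integration weights (Yakowitz et al., 1978). We predict them from $\mathcal R$, the collection of ranks of the $n$ years within every location. The Rank-Weighted Kernel (RWK) estimator is

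$$\hat f_{rw}(x)=\sum_i p_iK_h(x-X_{i0}),\qquad p_i=E(\ell_i\mid\mathcal R). \tag{2.2}$$

The ranks of $X$ are those of $Z$, so $p_i$ depends only on $\mathcal R$ and $R$. The variance of the RWK is controlled by

$$\bar v(h)=\min\Big\{\sum_{l,l'}|w_lw_{l'}\Gamma_{ll'}|+h^2\sum_lw_l^2\ :\ \rho_lw_l\ge0\ \text{for all }l,\ \ \sum_l\rho_lw_l=1\Big\}. \tag{2.3}$$

Taking $w$ to be the unit vector $e_0$ shows that $\bar v(h)\le h^2$.

**Theorem 2.1.** *Suppose that $n^{-1/4}\le h\le1/2$ and*

$$\Omega_{ll}^{-1/2}\ge(\log n)^2/n\quad\text{for all } l. \tag{2.4}$$

*Then, for any $L$,*

$$\operatorname{bias}\{\hat f_{rw}(x)\}=\operatorname{bias}\{\hat f(x)\}+O(n^{-1/2}),\qquad 
\operatorname{var}\{\hat f_{rw}(x)\}\lesssim\frac{\bar v(h)}{h^2}\cdot\frac1{nh}+\frac1n .$$

**Remark 2.1.** The weights multiply the order of the leading variance by at most $\bar v(h)/h^2$, which can tend to zero. They are positive and sum to one, so a nonnegative kernel gives a proper density. They can be approximated by Gibbs sampling of the latent array given its ranks, as in Hoff (2007).

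**Remark 2.2.** The left side of (2.4) is the standard deviation of one latent coordinate given the others. It must be slightly larger than $1/n$, the typical gap between order statistics. Much smaller movements seldom change a rank.

## 3 Minimax Rates under Spatial Dependence

Define

$$\mathcal M(n,R)=\inf_{\check f}\ \sup\ E\{\check f-f(x)\}^2 .$$

The supremum is over $F_0\in\mathcal F$ and all continuous $F_l$, $l\ne0$. The estimator may use $R$ and all the raw data. Below, $W$ denotes a generic $N(0,R)$ vector.

### Conditional autoregressions

Suppose that all partial correlations are nonnegative:

$$\Omega_{ll'}\le0\quad\text{for } l\ne l'. \tag{3.1}$$

After standardization, this holds for every proper Gaussian conditional autoregression with nonnegative coefficients (Besag, 1974). Let

$$v(h)=\operatorname{var}(W_0\mid W+h\epsilon)=[(\Omega+h^{-2}I)^{-1}]_{00},$$

where $\epsilon$ is an independent $N(0,I)$ vector. This is the kriging variance at the target when every location is measured with a nugget $h^2$.

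The ratio $v(h)/h^2$ decreases from $1$ as $h$ grows. Hence the equation

$$nh^{2\beta+3}=v(h) \tag{3.2}$$

has a unique positive solution $h_n$, and $h_n\le n^{-1/(2\beta+1)}$.

**Theorem 3.1.** *For every $L$ and every $R$ satisfying (2.4) and (3.1),*

$$\mathcal M(n,R)\asymp\max(h_n^{2\beta},\,n^{-1}).$$

*The RWK with $h=\max(h_n,n^{-1/(2\beta)})$ attains this rate. The lower bound remains valid when all $F_l$ are required to belong to $\mathcal F$.*

**Remark 3.1.** Since $v(h)\ge(\Omega_{00}+h^{-2})^{-1}$, the rate cannot improve while $\Omega_{00}$ stays bounded. Strong dependence is what helps.

For example, let all correlations equal $1-1/n$, with $L\ge2$. Diagonalizing $R$ gives $v(h)\asymp h^2/L+\min(n^{-1},h^2)$ for $h\le1$. Therefore

$$\mathcal M(n,R)\asymp\max\{(nL)^{-2\beta/(2\beta+1)},\,n^{-1}\}.$$

Down to the parametric floor, these $L$ locations with unrelated marginals are as useful as $L$ independent samples from $f$.

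### Matérn-type fields in the plane

Let $\mathcal L=\Delta\mathbb Z^2\cap[-1,1]^2$ with $0<\Delta\le1$, so that $L\asymp\Delta^{-2}$. The target is the origin.

For $0<H<1$, let $\mathcal G$ be the class of centered stationary Gaussian fields on $\mathbb R^2$ with unit variance and spectral density between $M^{-1}$ and $M$ times $(1+|\omega|)^{-2-2H}$. For large enough $M$, it contains any given Matérn field of smoothness $H$. Exponential correlation corresponds to $H=1/2$. We assume neither (2.4) nor (3.1).

Put $L_1=n^{2/\{H(2\beta+1)\}}$ and $L_2=n^{(3+H)/(2\beta H)}$, and define

$$r_{n,L}=\begin{cases}
n^{-2\beta/(2\beta+1)}, & L\le L_1,\\[2pt]
(n^{1+H}L^{H})^{-2\beta/\{(2\beta+1)(1+H)+2\}}, & L_1<L\le L_2,\\[2pt]
n^{-1}, & L>L_2 .
\end{cases}$$

**Theorem 3.2.** *If $R$ is the correlation matrix on $\mathcal L$ of a field in $\mathcal G$, then $\mathcal M(n,R)\asymp r_{n,L}$. Moreover, for some constant $c>0$, every estimator satisfies*

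$$\sup\ \Pr\{|\check f-f(x)|\ge c\,r_{n,L}^{1/2}\}\ge c,$$

*even when all $F_l$ are required to belong to $\mathcal F$.*

**Remark 3.2.** For $L\le L_1$ the rate is attained by the KDE, and in the middle range by the RWK. For $L>L_2$ we first *thin* the lattice: we replace $\Delta$ by its smallest integer multiple that leaves at most $L_2$ locations. The number remaining is of order $L_2$. With exponential correlation and $\beta=4$, root-$n$ estimation is possible exactly when $L\gtrsim n^{7/8}$.

## 4 Unknown Spatial Correlation

On the lattice, the weights can be built directly from rank movements. We use the KDE if $L\le L_1$ and thin if $L>L_2$, so suppose that $L_1<L\le L_2$. Set

$$h=r_{n,L}^{1/(2\beta)},\qquad \delta=\max\{\Delta,(h\Delta)^{1/(1+H)}\},\qquad \mathcal S=\{s\in\mathcal L:|s|_\infty\le\delta\},\qquad m=|\mathcal S|. \tag{4.1}$$

For a vector $z$ indexed by locations, define the second difference

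$$D_sz=z_{s+(\Delta,0)}-2z_s+z_{s-(\Delta,0)}.$$

Let $\mathbf N_i=(N_{il})_l$ hold the ranks of year $i$, and put

$$A_i=\frac1m\sum_{s\in\mathcal S}\Big(\frac{D_s\mathbf N_i}{n-1}\Big)^2,\qquad \hat Z_i=\Phi^{-1}\Big(\frac{N_{i0}}{n+1}\Big).$$

Thus $A_i$ is a quadratic variation in the sense of Istas and Lang (1997), computed from ranks.

Regress $A_i/\phi(\hat Z_i)^2$ on a polynomial of degree $4\lceil\beta\rceil$ in $\hat Z_i$, by least squares with weights $\varpi(\hat Z_i)$, where $\varpi(z)=(1-z^2)_+^2$. Call the fitted polynomial $\hat\pi$. Our estimator is

$$\tilde f(x)=\sum_i\tilde p_iK_h(x-X_{i0}),\qquad 
\tilde p_i=\frac1n\Big\{\frac32-\frac{A_i}{2\hat\pi(\hat Z_i)\phi(\hat Z_i)^2}\Big\}, \tag{4.2}$$

with $\tilde p_i=1/n$ if the denominator vanishes.

**Theorem 4.1.** *In the lattice model,*

$$\tilde f(x)-f(x)=O_p(r_{n,L}^{1/2})$$

*as $n\to\infty$, uniformly over $\Delta$, over fields in $\mathcal G$, over $F_0\in\mathcal F$ and over all other continuous marginals.*

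**Remark 4.1.** By Theorem 3.2, knowing the correlation function would not improve this rate. The estimator gives less weight to years whose ranks move more than expected. Unlike those in (2.2), its weights need not be positive or sum to one.

## 5 Concluding remarks

Under a Gaussian copula, dependence among the observations can improve the rate of density estimation without any similarity among the densities. In the two classes of Section 3, the best rate is reached by reweighting the target's own observations. This is the form of estimator proposed in [S], with weights drawn from matched ranks instead of pooled moments.

The results rely on the Gaussian copula and on independent years. They concern rates, and we make no claim about gains at the sample sizes of the Iowa data. Adaptation to $\beta$ and $H$, other copulas, and unknown correlation on general graphs remain open.

## References

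[S] Manuscript on empirical-likelihood-based kernel estimation of spatially dependent densities, with an application to Iowa corn yields. The copy consulted has no title page. It appears to be a version of Wen, K., Wu, X. and Leatham, D. J. (2021), Spatially smoothed kernel densities with application to crop yield distributions, *J. Agric. Biol. Environ. Stat.* 26.

Barthe, F. and Cordero-Erausquin, D. (2013). Invariances in variance estimates. *Proc. London Math. Soc.* 106.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B* 36.

Bücher, A. and Klein, N. (2026). Copulas for geostatistical data: foundations, modeling principles and statistical inference. arXiv:2607.23063.

Castellana, J. V. and Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Process. Appl.* 21.

Chen, S. X. (1997). Empirical likelihood-based kernel density estimation. *Austral. J. Statist.* 39.

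Chen, X., Fan, Y. and Tsyrennikov, V. (2006). Efficient estimation of semiparametric multivariate copula models. *J. Amer. Statist. Assoc.* 101.

Einmahl, J. H. J. and van den Akker, R. (2011). Superefficient estimation of the marginals by exploiting knowledge on the copula. *J. Multivariate Anal.* 102.

Goodwin, B. K. and Ker, A. P. (1998). Nonparametric estimation of crop yield distributions. *Amer. J. Agric. Econ.* 80.

Hoff, P. D. (2007). Extending the rank likelihood for semiparametric copula estimation. *Ann. Appl. Stat.* 1.

Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian copulas. *Bernoulli* 20.

Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.* 33.

Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model. *Bernoulli* 3.

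Klartag, B. (2009). A Berry–Esseen type inequality for convex bodies with an unconditional basis. *Probab. Theory Related Fields* 145.

Oryshchenko, V. and Smith, R. J. (2019). Improved density and distribution function estimation. *Electron. J. Stat.* 13.

Racine, J. and Ker, A. P. (2006). Rating crop insurance policies with efficient nonparametric estimators that admit mixed data types. *J. Agric. Resour. Econ.* 31.

Segers, J., van den Akker, R. and Werker, B. J. M. (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. *Ann. Statist.* 42.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Yakowitz, S., Krimmel, J. E. and Szidarovszky, F. (1978). Weighted Monte Carlo integration. *SIAM J. Numer. Anal.* 15.

## Appendices

Write $Pg=Eg(W_0)$ and $P_ng=n^{-1}\sum_ig(Z_{i0})$. Put

$$\psi(z)=K_h[x-F_0^{-1}\{\Phi(z)\}],$$

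so that $\hat f(x)=P_n\psi$. Since $F_0\in\mathcal F$ and $h\le1/2$, the function $\psi$ is supported in an interval of length $O(h)$ inside $\mathcal I=[-z_*,z_*]$, where $z_*\ge2$ depends only on $B$. Moreover,

$$|\psi^{(k)}|\lesssim h^{-1-k},\qquad k=0,1,2. \tag{A.1}$$

### Proof of Theorem 2.1

The theorem follows from Lemmas A.2 and A.3. We first need a variance inequality for the latent array given its ranks. Its proof adapts the refinement of the Brascamp–Lieb inequality by reflections due to Klartag (2009) and Barthe and Cordero-Erausquin (2013).

Let $Y_{1l}<\dots<Y_{nl}$ be the ordered latent values at location $l$. For $2\le k\le n-2$, define

$$b_{kl}=Y_{k+2,l}-Y_{k-1,l},\qquad \lambda_l=\max_i|(\Omega\mathbf Z_i)_l|,\qquad \varrho_{kl}=b_{kl}^2\exp(2b_{kl}\lambda_l+b_{kl}^2\Omega_{ll}).$$

**Lemma A.1.** *Let $G$ be a bounded $C^1$ function of the latent array with bounded gradient. Suppose that $\partial G/\partial Z_{il}=\xi_{il}+\zeta_{il}$ for measurable arrays $\xi,\zeta$. Put*

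$$J_{kl}=\sum_i\zeta_{il}1(Z_{il}\le Y_{kl}),$$

*and suppose that $J_{kl}=0$ for $k\in\{1,n-1,n\}$. Then*

$$E\operatorname{var}(G\mid\mathcal R)\le E\Big\{\sum_i\xi_i^\top R\xi_i+4\sum_l\sum_{k=2}^{n-2}\varrho_{kl}J_{kl}^2\Big\}. \tag{A.2}$$

*Proof.* Given $\mathcal R$, the array has law $\mu\propto e^{-V}$ on a polyhedral cone, where $V=\frac12\sum_i\mathbf Z_i^\top\Omega\mathbf Z_i$. The walls of the cone are the sets $Y_{kl}=Y_{k+1,l}$.

Let $\mathcal D$ consist of the smooth compactly supported functions on $\mathbb R^{nL}$ that are invariant under separate permutations within each column. Put $\mathcal Au=\operatorname{div}\nabla u-\nabla V\cdot\nabla u$. For $u\in\mathcal D$, the normal derivative

$$\partial_{kl}u=2^{-1/2}(\partial u/\partial Y_{k+1,l}-\partial u/\partial Y_{kl})$$

vanishes on the corresponding wall. Two integrations by parts give

$$\int(\mathcal Au)^2d\mu=\int\Big\{\sum_i(\nabla_iu)^\top\Omega\nabla_iu+\|\nabla^2u\|_{HS}^2\Big\}d\mu, \tag{A.3}$$

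where $\nabla_i$ is the gradient in row $i$. The boundary terms involve $\partial_{kl}u$ and its derivative along $\nabla u$. Both vanish, because the walls are flat and $\nabla u$ is tangent to them.

Fix $l$ and $2\le k\le n-2$. A line in the direction of $\partial_{kl}$ that meets the cone does so in a segment of length at most $b_{kl}/\sqrt2$, with one end on the wall $Y_{kl}=Y_{k+1,l}$. Along this segment, $|\partial_{kl}V|\le\sqrt2\lambda_l$ and $\partial_{kl}^2V=\Omega_{ll}$. The oscillation of $V$ on it is therefore at most $2b_{kl}\lambda_l+b_{kl}^2\Omega_{ll}$, evaluated at any of its points.

For $g(0)=0$, Cauchy–Schwarz gives

$$\int_0^Sg^2e^{-V}\le S^2e^{\operatorname{osc}V}\int_0^Sg'^2e^{-V}.$$

Applying this on each segment yields

$$\int\varrho_{kl}^{-1}(\partial_{kl}u)^2d\mu\le\int(\partial_{kl}^2u)^2d\mu.$$

The directions with even $k$ are orthonormal, as are those with odd $k$. Hence $\sum_{k,l}(\partial_{kl}^2u)^2\le2\|\nabla^2u\|_{HS}^2$, and (A.3) implies

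$$\int(\mathcal Au)^2d\mu\ge\int\Big\{\sum_i(\nabla_iu)^\top\Omega\nabla_iu+\sum_{k,l}\frac{(\partial_{kl}u)^2}{2\varrho_{kl}}\Big\}d\mu .$$

Integration by parts, followed by summation by parts in each column, gives

$$-\int G\,\mathcal Au\,d\mu=\int\Big\{\sum_i\xi_i^\top\nabla_iu-\sqrt2\sum_{k,l}J_{kl}\,\partial_{kl}u\Big\}d\mu .$$

By Cauchy–Schwarz, the square of this expression is at most $\int(\mathcal Au)^2d\mu$ times the $\mu$-integral of the braces in (A.2). Since $\int\mathcal Au\,d\mu=0$, it remains to show that $\mathcal A\mathcal D$ is dense among mean-zero functions in $L^2(\mu)$.

Let $g\in L^2(\mu)$ be orthogonal to $\mathcal A\mathcal D$. Extend $g$ and $V$ from the cone to $\mathbb R^{nL}$ by permutation symmetry. The extended $V$ is locally Lipschitz. Averaging test functions over permutations shows that $\int g(\mathcal Au)e^{-V}=0$ for all $u\in C_c^\infty$. Thus, in distributions,

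$$\operatorname{div}\nabla(ge^{-V})=-\operatorname{div}(ge^{-V}\nabla V)\in H^{-1}_{loc}.$$

It follows that $g\in H^1_{loc}$ and $\int\nabla g\cdot\nabla u\,e^{-V}=0$. Testing with $u=\vartheta^2g$, for a smooth cutoff $\vartheta$, gives

$$\int\vartheta^2|\nabla g|^2e^{-V}\le4\int g^2|\nabla\vartheta|^2e^{-V}.$$

Let $\vartheta\uparrow1$ with $\sup|\nabla\vartheta|\to0$. Then $g$ is constant, which proves density. ∎

**Lemma A.2.** *Under the assumptions of Theorem 2.1,*

$$E\operatorname{var}(P_n\psi\mid\mathcal R)\lesssim \frac{\bar v(h)}{nh^3}+\frac1n.$$

*Proof.* We apply Lemma A.1 to $G=nP_n\psi$, whose gradient in row $i$ is $\psi'(Z_{i0})e_0$. Let $w$ attain (2.3). Put $\bar w_0=1$ and $\bar w_l=|w_l|$ for $l\neq0$. Since $\bar v(h)\le h^2\le1$ and $\Gamma_{0l}=0$,

$$\sum_l\bar w_l^2\le2,\qquad \sum_{l,l'}\bar w_l\bar w_{l'}|R_{ll'}|\le\Big(\sum_l\bar w_l|\rho_l|\Big)^2+\bar v(h)\le5. \tag{A.4}$$

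*Step 1: a preliminary splitting.* Let $t=z_*+2$ and $s_l(y)=\Pr(|W_l|\le t\mid W_0=y)$. For $y\in\mathcal I$, the conditional mean of $W_l$ is at distance at least $2$ from $\pm t$. Hence $s_l\ge1/2$ on $\mathcal I$. Both $s_l'$ and the conditional density of $W_l$ at $\pm t$ are bounded there by absolute constants.

For $l\neq0$, put $\gamma_{il}=1(|Z_{il}|\le t)/s_l(Z_{i0})$. Define

$$\zeta^\circ_{il}=w_l\gamma_{il}\psi'(Z_{i0})\quad(l\ne0),\qquad 
\zeta^\circ_{i0}=\Big(1-\sum_{l\ne0}\rho_lw_l\gamma_{il}\Big)\psi'(Z_{i0}),$$

$$\xi_i^\circ=\psi'(Z_{i0})\sum_{l\ne0}w_l\gamma_{il}(\rho_le_0-e_l).$$

These arrays add up to the gradient. We have $|\zeta_{il}^\circ|\le2\bar w_l|\psi'(Z_{i0})|$ and $E(\zeta^\circ_{il}\mid Z_{i0})=w_l\psi'(Z_{i0})$ for every $l$, including $l=0$. Since $(\rho_le_0-e_l)^\top R(\rho_{l'}e_0-e_{l'})=\Gamma_{ll'}$,

$$E\,\xi_i^{\circ\top}R\xi_i^\circ\lesssim h^{-3}\bar v(h). \tag{A.5}$$

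*Step 2: partial sums.* For $|z|\le t$, let $j_l(z)=E\{\zeta^\circ_{1l}1(Z_{1l}\le z)\}$. If $l\ne0$, then

$$j_l(z)=w_l\int\psi'(y)\,\frac{\phi(y)}{s_l(y)}\Pr(-t\le W_l\le z\mid W_0=y)\,dy .$$

The $y$-derivative of $\Pr(W_l\le z\mid W_0=y)$ is $-\rho_l$ times the conditional density at $z$. Integrating by parts and using $\int|\psi|\lesssim1$, we obtain

$$|j_l(z)|\lesssim|w_l|\big[1+E\{|\psi(W_0)|\mid W_l=z\}\big].$$

The same bound holds for $j_0(z)=w_0\int_{-\infty}^z\psi'\phi$. Also $j_l(t)=w_lE\{W_0\psi(W_0)\}$. Therefore

$$E\{j_l(W_l)^21(|W_l|\le t)\}+j_l(t)^2\lesssim w_l^2/h. \tag{A.6}$$

Define

$$\Xi_l=\sup_{|z|\le t}\Big|\sum_i\zeta^\circ_{il}1(Z_{il}\le z)-nj_l(z)\Big|.$$

Symmetrization and Doob's inequality, with the terms ordered by $Z_{il}$, give $E\Xi_l^2\lesssim n\bar w_l^2h^{-3}$. Since $|j_l(t)|\lesssim|w_l|$ and $h^{-3}\le n$, the column total $T_l=\sum_i\zeta^\circ_{il}$ satisfies $ET_l^2\lesssim n^2\bar w_l^2$.

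*Step 3: the final splitting.* Let $E_l$ be the event that:

- the number $n_l$ of values $Z_{il}$ in $[-t,t]$ is at least $n/2$;
- every subinterval of $[-t-1,t+1]$ of length $C_1\log n/n$ contains some $Z_{il}$;
- $\lambda_l\le3(\Omega_{ll}\log n)^{1/2}$.

Since $(\Omega W)_l\sim N(0,\Omega_{ll})$, a large constant $C_1$ gives $\Pr(E_l^c)\lesssim1/n$. On $E_l$, each $k$ with $|Y_{kl}|\le t$ satisfies $2\le k\le n-2$ and $b_{kl}\lesssim\log n/n$. By (2.4), it also satisfies $\varrho_{kl}\lesssim b_{kl}^2$. Set

$$\zeta_{il}=1_{E_l}\{\zeta_{il}^\circ-T_l1(|Z_{il}|\le t)/n_l\},\qquad \xi=\xi^\circ+\zeta^\circ-\zeta .$$

Then $J_{kl}=0$ unless $E_l$ holds and $|Y_{kl}|\le t$, so Lemma A.1 applies.

We have $E(\zeta^\circ_{il}-\zeta_{il})^2\lesssim\bar w_l^2(h^{-4}/n+1)\lesssim\bar w_l^2$. Cauchy–Schwarz, (A.4) and (A.5) now give

$$E\sum_i\xi_i^\top R\xi_i\lesssim n\{h^{-3}\bar v(h)+1\}.$$

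Next, each nonzero $J_{kl}$ satisfies

$$|J_{kl}|\le n|j_l(Y_{kl})|+n|j_l(t)|+2\Xi_l .$$

On $E_l$, the sum of $b_{kl}^2$ over the relevant $k$ is $O(\log n/n)$. This handles the term $\Xi_l$.

For the other two terms, sum over years instead of ranks. Given $Z_{il}=z\in[-t,t]$, the corresponding $b$ is the distance from the nearest sample point below $z$ to the second nearest above it. Binomial tail bounds give $E\{\min(b,1)^2\mid Z_{il}=z\}\lesssim n^{-2}$. With (A.6), this yields

$$E\sum_{k,l}\varrho_{kl}J_{kl}^2\lesssim\sum_l\Big(\frac{nw_l^2}{h}+\frac{\bar w_l^2\log n}{h^3}\Big)\lesssim n\{h^{-3}\bar v(h)+1\}.$$

Dividing (A.2) by $n^2$ proves the lemma. ∎

**Lemma A.3.** *For $n^{-1/4}\le h\le1/2$,*

$$\hat f_{rw}(x)-P\psi=P_n\psi-E(P_n\psi\mid\mathcal R)+O_{L^2}(n^{-1/2}).$$

*Proof.* Let $\chi=\psi\circ\Phi^{-1}$. It satisfies (A.1) and is supported in an interval of length $O(h)$. Put $U_{(0)}=0$, $U_{(n+1)}=1$ and

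$$u_k=\frac k{n+1},\qquad S_k=U_{(k+1)}-U_{(k)},\qquad \varepsilon_k=U_{(k)}-E(U_{(k)}\mid\mathcal R).$$

For each fixed $p$, beta moments and conditional Jensen give

$$\|S_k\|_p\lesssim n^{-1},\qquad \|U_{(k)}-u_k\|_p+\|\varepsilon_k\|_p\lesssim n^{-1/2},$$

$$\|U_{(k)}-U_{(j)}-u_k+u_j\|_p+\|\varepsilon_k-\varepsilon_j\|_p\lesssim|k-j|^{1/2}/n .$$

Let $\hat F_k$ be the total weight of the $k$ smallest observations. Then $|\hat F_k-E(U_{(k)}\mid\mathcal R)|\le E(S_k\mid\mathcal R)$. Summation by parts gives

$$\hat f_{rw}(x)-P\psi=\sum_{k=0}^n\int_{U_{(k)}}^{U_{(k+1)}}(u-\hat F_k)\chi'(u)\,du .$$

Only the $O(nh)$ indices with $u_k$ within $h$ of the supporting interval matter. Indeed, by the Dvoretzky–Kiefer–Wolfowitz inequality, the other terms vanish outside an event of probability $O(e^{-c\sqrt n})$, and all terms are bounded by a power of $n$. Taylor expansion therefore gives

$$\hat f_{rw}(x)-P\psi=\sum_k\varepsilon_k\chi'(u_k)S_k+O_{L^2}(n^{-1}h^{-2}).$$

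Expanding $P_n\psi=n^{-1}\sum_k\chi(U_{(k)})$ in the same way, and subtracting its conditional mean, gives

$$P_n\psi-E(P_n\psi\mid\mathcal R)=\frac1{n+1}\sum_k\varepsilon_k\chi'(u_k)+O_{L^2}(n^{-1}h^{-2}).$$

To compare the two sums, divide the indices into $O(h\sqrt n)$ consecutive blocks of length at most $\lceil\sqrt n\rceil$. Within a block, $\varepsilon_k\chi'(u_k)$ differs from its first value by $O_{L^4}(n^{-3/4}h^{-2})$. Freezing it at that value costs $O_{L^2}(n^{-3/4}/h)$ in total.

Each frozen value is $O_{L^4}(n^{-1/2}h^{-2})$, and each block sum of $S_k-1/(n+1)$ is $O_{L^4}(n^{-3/4})$. The frozen sums thus also differ by $O_{L^2}(n^{-3/4}/h)$. All these errors are $O(n^{-1/2})$ because $h\ge n^{-1/4}$. ∎

### Two-point lower bounds

We use the following form of Le Cam's method (Tsybakov, 2009, Theorem 2.2). If two laws of the data have Kullback–Leibler divergence at most $1$, then under one of them any estimator errs by at least half the difference of the targets, with probability at least $1/(4e)$.

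By translation, take $x=1$. Under the null law, $X_{il}=Z_{il}$.

The alternative $X_{il}=Z_{il}+n^{-1/2}\rho_l$ has divergence $\rho^\top\Omega\rho/2=1/2$ and changes $f(1)$ by order $n^{-1/2}$. This gives the lower bound $n^{-1}$ for every $R$.

For a second alternative, fix $\Theta\in C_c^\infty(-1,1)$ with $\Theta(0)=0$ and $\Theta'(0)=1$. For $h\le1$, put $\alpha(y)=h^{\beta+1}\Theta\{(y-1)/h\}$. Then

$$P\alpha^2\lesssim h^{2\beta+3},\qquad P\alpha'^2\lesssim h^{2\beta+1}.$$

Choose $c\in[0,1]^{\mathcal L}$ with $c_0=1$, and let $F_l(y)=\Phi\{y+\kappa c_l\alpha(y)\}$. For a small constant $\kappa>0$, all these marginals lie in $\mathcal F$, and $f(1)$ changes by $\kappa\phi(1)h^\beta$.

Put $\mathbf a=(c_l\alpha(W_l))_l$ and $\mathcal E=E(\mathbf a^\top\Omega\mathbf a)$. Gaussian integration by parts gives $E(\mathbf a^\top\Omega W)=\sum_lc_lP\alpha'$. The divergence of the null law from this alternative is consequently

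$$n\Big[\frac{\kappa^2}2\mathcal E+\sum_lP\{\kappa c_l\alpha'-\log(1+\kappa c_l\alpha')\}\Big]\le n\kappa^2(\mathcal E+|c|^2P\alpha'^2).$$

Hence a lower bound of order $h^{2\beta}$ holds for the squared error, both in mean and in probability, whenever

$$\mathcal E+|c|^2h^{2\beta+1}\lesssim 1/n. \tag{A.7}$$

We also need a bound on $d_{ll'}=\frac12E\{\alpha(W_l)-\alpha(W_{l'})\}^2$. In terms of the normalized Hermite coefficients of $\alpha$, we have $d_{ll'}=\sum_k\alpha_k^2(1-R_{ll'}^k)$. Therefore

$$d_{ll'}\le(1-R_{ll'})P\alpha'^2,\qquad\text{and}\qquad d_{ll'}\le P\alpha^2\ \text{ if }R_{ll'}\ge0. \tag{A.8}$$

### Proof of Theorem 3.1

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Off location $0$, $\Gamma$ is the inverse of a principal submatrix of $\Omega$. Thus $R$, $\Gamma$ and $w^*=(I+h^2\Omega)^{-1}e_0$ are all entrywise nonnegative.

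*Upper bound.* Write $v=v(h)=h^2w_0^*$. From $(R+h^2I)w^*=\rho$ we obtain

$$\rho^\top w^*=1-v,\qquad w^{*\top}\Gamma w^*+h^2|w^*|^2=v(1-v).$$

So $w^*/(1-v)$ is feasible in (2.3), and $\bar v(h)\le v/(1-v)\le2v$ for $h\le1/2$. The ratio $v(h)/h^3$ is decreasing. Theorem 2.1 and (3.2) now give the stated rate.

*Lower bound.* Take $h=h_n$ and $c=w^*/w^*_0$. Then $(\Omega+h^{-2}I)c=e_0/v$, so

$$c^\top(\Omega+h^{-2}I)c=1/v.$$

Comparing with $\Omega\rho=e_0$ off location $0$ gives $\rho-c=h^{-2}\Gamma c\ge0$. Hence $0\le c_l\le1$. By (3.2), condition (A.7) will follow from

$$\mathcal E\le2P\alpha^2\,c^\top\Omega c+12(P\alpha^2+P\alpha'^2)|c|^2. \tag{A.9}$$

To prove (A.9), let $g=R\mathbf 1$, which has positive entries. For each unordered pair of distinct locations, put

$$q_{ll'}(y)=|\Omega_{ll'}|\,g_lg_{l'}(y_l/g_l-y_{l'}/g_{l'})^2 .$$

Since $\Omega g=\mathbf 1$, expanding the squares gives

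$$y^\top\Omega y=\sum_ly_l^2/g_l+\sum_{\{l,l'\}}q_{ll'}(y).$$

We next use the trace argument behind Foster's theorem on electrical networks. For a set $S$ of locations, the form $\sum_{\{l,l'\}\subset S}q_{ll'}$ has rank at most $|S|$ and is dominated by $\Omega=R^{-1}$. Its expectation at $W$ is therefore at most $|S|$. Apply this to $S=\{l:c_l^2>u\}$ and integrate over $u>0$:

$$\sum_{\{l,l'\}}\min(c_l,c_{l'})^2\,Eq_{ll'}(W)\le|c|^2. \tag{A.10}$$

By (3.1),

$$\mathcal E=P\alpha^2\,c^\top\Omega c+2\sum_{\{l,l'\}}|\Omega_{ll'}|c_lc_{l'}d_{ll'} .$$

Label each pair so that $c_l\le c_{l'}$, and put $\tau=g_{l'}/g_l$. Then

$$2|\Omega_{ll'}|c_lc_{l'}\le3|\Omega_{ll'}|\tau c_l^2+q_{ll'}(c),\qquad Eq_{ll'}(W)=|\Omega_{ll'}|(\tau+\tau^{-1}-2R_{ll'}).$$

The factor $\tau+\tau^{-1}-2R_{ll'}$ is always at least $2(1-R_{ll'})$, and it is at least $\tau/4$ when $\tau>2$. Use the first bound in (A.8) if $\tau\le2$, and the second otherwise. This gives

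$$|\Omega_{ll'}|\,\tau\, d_{ll'}\le4(P\alpha^2+P\alpha'^2)Eq_{ll'}(W).$$

Summing over pairs, with (A.10) and $\sum q_{ll'}(c)\le c^\top\Omega c$, proves (A.9). ∎

### Proof of Theorem 3.2

The spectral assumption implies $E(W_s-W_{s'})^2\lesssim|s-s'|^{2H}$. Summing over aliased frequencies shows that the field on $\Delta\mathbb Z^2$ has spectral density

$$S_\Delta(\theta)\asymp\Delta^{2H}(\Delta+|\theta|)^{-2-2H},\qquad\theta\in[-\pi,\pi]^2. \tag{A.11}$$

For $y\in\mathbb R^{\mathcal L}$, let $\hat y(\theta)=\sum_sy_se^{\mathrm i\theta\cdot s/\Delta}$. Since $y^\top\Omega y=\sup_z(z^\top y)^2/z^\top Rz$, Parseval's identity and Cauchy–Schwarz give

$$y^\top\Omega y\lesssim\int|\hat y|^2/S_\Delta . \tag{A.12}$$

In particular, $\Omega_{ll}\lesssim\Delta^{-2H}$.

For $L_1<L\le L_2$, use (4.1) and put $\sigma=\Delta^H$ and $\eta=\delta^H$. Substitution gives

$$\eta^2/h^2\asymp1/m\asymp nh^{2\beta+1},\qquad n^{-1/2}\lesssim\sigma\le\eta\lesssim h,\qquad n^{-1/4}\le h\le n^{-1/(2\beta+1)}. \tag{A.13}$$

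The lower bound on $\sigma$ uses $L_2^{-H/2}=n^{-(3+H)/(4\beta)}$ and $\beta\ge2$.

*Upper bound.* By Remark 3.2, only the middle range needs attention. There (2.4) holds because $\Omega_{ll}\lesssim n$. For $s,s'\in\mathcal S$, we have $\rho_s\ge1/2$ and $|\Gamma_{ss'}|\lesssim\eta^2$. The choice $w_s=1(s\in\mathcal S)/(m\rho_s)$ gives $\bar v(h)\lesssim\eta^2+h^2/m$. Theorem 2.1 and (A.13) bound the risk by $O(h^{2\beta})=O(r_{n,L})$.

*Lower bound.* The bound $n^{-1}$ has already been proved. In the middle range, take $h,\delta$ from (4.1). For $L\le L_1$, take $h=n^{-1/(2\beta+1)}$ and $\delta=\Delta$. In both cases $m\asymp(\delta/\Delta)^2$.

Let $c_s=C(s/\delta)$, where $C$ is a fixed smooth function supported in $(-1,1)^2$ with $0\le C\le1$ and $C(0)=1$. Parseval's identity for $c$ and for its discrete Laplacian gives

$$\int|\hat c|^2\lesssim m,\qquad \int|\theta|^4|\hat c|^2\lesssim m(\Delta/\delta)^4.$$

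By Hölder's inequality and $\delta\le1$,

$$\int(\Delta+|\theta|)^{2+2H}|\hat c|^2\lesssim(\Delta/\delta)^{2H}.$$

Let $\nu$ be the spectral measure of the uncentered stationary field $\alpha(W_s)$ on $\Delta\mathbb Z^2$. Its mass is $P\alpha^2$, and $E|\hat{\mathbf a}|^2=|\hat c|^2*\nu$ on the torus. Applying (A.8) to adjacent locations gives

$$\int|\theta|^{2+2H}d\nu\lesssim\int|\theta|^2d\nu\lesssim\Delta^{2H}P\alpha'^2 .$$

Combining these bounds with (A.11), (A.12) and the triangle inequality on the torus, we get

$$\mathcal E\lesssim\delta^{-2H}P\alpha^2+mP\alpha'^2\lesssim h^{2\beta+1}(h^2\delta^{-2H}+m).$$

This is $O(1/n)$ in both ranges, as is $|c|^2h^{2\beta+1}$. Thus (A.7) holds. ∎

### Proof of Theorem 4.1

It suffices to treat the middle range. We use (A.13) and write $r=r_{n,L}=h^{2\beta}$. Every bound below is uniform over the classes in the theorem.

*Step 1: local expansions.* Write $W=\rho W_0+W'$, where $W'$ is independent of $W_0$. Decompose an independent copy $\tilde W$ in the same way. Let $\Lambda$ denote a variable, changing from line to line, that depends only on $W',\tilde W'$ and has bounded moments of every fixed order.

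For $s\in\mathcal S$ and a location $l$ entering $D_s$,

$$1-\rho_l\lesssim\eta^2,\qquad|\rho_l-\rho_s|\lesssim\sigma\eta,\qquad|W_l'|\le\eta\Lambda,\qquad|W_l'-W_s'|\le\sigma\Lambda .$$

The second bound follows from $\rho_l-\rho_s=\operatorname{cov}\{W_l-W_s,\ W_0-(W_l+W_s)/2\}$.

By (A.11), $\varsigma^2=E(D_sW)^2\asymp\sigma^2$, and the field $D_sW$ has spectral density $O(\sigma^2)$. The covariance matrix of $(D_sW')_s$ is dominated by that of $(D_sW)_s$, so its operator norm is $O(\sigma^2)$. Hence

$$E(D_sW')^2=\varsigma^2\{1+O(\eta^2)\},\qquad\operatorname{var}\Big\{\frac1m\sum_s(D_sW')^2\Big\}\lesssim\frac{\sigma^4}m. \tag{A.14}$$

Put $a_s(W)=D_s\Phi(W)$, with $\Phi$ applied coordinatewise, and

$$\mu(y)=E\Big\{\frac1m\sum_sa_s(W)^2\ \Big|\ W_0=y\Big\}.$$

For $W_0,y\in\mathcal I$, Taylor expansion gives

$$a_s(W)=\phi(W_0)D_sW'+O(\sigma\eta\Lambda),\qquad\mu(y)=\varsigma^2\phi(y)^2\{1+O(\eta)\}. \tag{A.15}$$

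Let $\Psi_s(z,\tilde z)$ be $D_s$ applied to the vector $(1\{\tilde z_l\le z_l\})_l$. Then $E\Psi_s(z,\tilde W)=a_s(z)$, and

$$\frac{D_s\mathbf N_i}{n-1}=a_s(\mathbf Z_i)+\epsilon_{is},\qquad \epsilon_{is}=\frac1{n-1}\sum_{k\ne i}\{\Psi_s(\mathbf Z_i,\mathbf Z_k)-a_s(\mathbf Z_i)\}.$$

Set $t_l=(\tilde W_l'-W_l')/\rho_l$ and $\omega_s(y)=D_s(1\{y\ge t_l\})_l$. Then

$$\Psi_s(W,\tilde W)=\omega_s(W_0-\tilde W_0).$$

The function $\omega_s$ is bounded by $2$. It is supported in an interval of length at most $\sigma\Lambda$ inside $[-\eta\Lambda,\eta\Lambda]$, and

$$\int\omega_s=-D_st=D_sW'-D_s\tilde W'+O(\sigma\eta\Lambda). \tag{A.16}$$

Integrating over $\tilde W_0$ gives $E(\Psi_s^2\mid W,\tilde W')\le\sigma\Lambda$. Consequently, for $Z_{i0}\in\mathcal I$,

$$E(\epsilon_{is}^2\mid Z_{i0})\lesssim\sigma/n,\qquad E(A_i\mid Z_{i0})\lesssim\sigma^2. \tag{A.17}$$

*Step 2: linearization.* Let $b\in\{h,1\}$. Let $g$ be a $C^1$ function supported in a subinterval of $\mathcal I$ of length $O(b)$, with $|g|\lesssim b^{-1}$ and $|g'|\lesssim b^{-2}$. We claim that

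$$\frac1n\sum_i\frac{g(Z_{i0})A_i}{\mu(Z_{i0})}=Pg+3(P_n-P)g+O_{L^1}(r^{1/2}). \tag{A.18}$$

Expand $A_i=m^{-1}\sum_s(a_s^2+2a_s\epsilon_{is}+\epsilon_{is}^2)$.

The terms $a_s^2$ contribute $P_ng$ plus an average of independent centered variables. By (A.14) and (A.15), this average has variance $O\{(nb)^{-1}(m^{-1}+\eta^2)\}=O(r)$.

By (A.17), the terms $\epsilon_{is}^2$ contribute $O_{L^1}\{1/(n\sigma)\}=O_{L^1}(n^{-1/2})$.

For each $s$, the cross term is twice a U-statistic with kernel

$$\frac{g(z_0)}{\mu(z_0)}a_s(z)\{\Psi_s(z,\tilde z)-a_s(z)\}.$$

This kernel has mean zero in $\tilde z$ and second moment $O\{1/(b\sigma)\}$. Its degenerate Hoeffding component is therefore $O_{L^2}\{n^{-1}(b\sigma)^{-1/2}\}=O_{L^2}(n^{-1/2})$. Its linear component is the centered sample mean of

$$G_s(\tilde z)=E\{g(W_0)\mu(W_0)^{-1}a_s(W)\Psi_s(W,\tilde z)\}.$$

Integrating over $W_0$ and using (A.15), we obtain

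$$G_s(\tilde W)=\varsigma^{-2}E_{W'}\int g(\tilde W_0+y)\{D_sW'+O(\sigma\eta\Lambda)\}\,\omega_s(y)\,dy .$$

In $L^2(\mathbb R)$ we have $\|g\|\lesssim b^{-1/2}$ and $\|g(\cdot+y)-g\|\lesssim|y|b^{-3/2}$. By Minkowski's inequality, dropping the error in braces and replacing $g(\tilde W_0+y)$ by $g(\tilde W_0)$ costs $O_{L^2}(\eta b^{-3/2})$.

By (A.14), (A.16) and $E(D_sW')=0$, what remains is $g(\tilde W_0)\{1+O(\eta\Lambda)\}$. Thus

$$\|G_s(\tilde W)-g(\tilde W_0)\|_2\lesssim\eta b^{-3/2}.$$

Since $\eta^2/(nb^3)\lesssim r$, each cross term equals $2(P_n-P)g+O_{L^2}(r^{1/2})$. Averaging over $s$ proves (A.18).

*Step 3: the fitted polynomial.* Let $q=\lceil\beta\rceil$. Given $W_0=y\in\mathcal I$, put $y_l=W'_l-(1-\rho_l)y$. Then

$$a_s(W)=\sum_{l=s\pm(\Delta,0)}\int_{y_s}^{y_l}\phi(y+u)\,du .$$

Expand $\phi(y+u)$ in $u$ through order $q-1$. Each ratio $\phi^{(k)}(y)/\phi(y)$ is a polynomial of degree $k$. Hence $a_s/\phi(y)$ is a polynomial in $y$ of degree below $2q$, with coefficients depending on $W'$, plus $O(\sigma\eta^q\Lambda)$.

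Squaring and averaging gives a nonrandom polynomial $\pi_*$ of degree at most $4q$ such that

$$\sup_{\mathcal I}|\mu/\phi^2-\pi_*|\lesssim\sigma^2\eta^q\lesssim\sigma^2r^{1/2}. \tag{A.19}$$

In particular, $\pi_*\asymp\sigma^2$ on $\mathcal I$, and its coefficients are $O(\sigma^2)$.

The normalized Gram matrix of the regression is a Riemann sum. It lies within $O(1/n)$ of the fixed positive definite matrix with entries $E\{\varpi(W_0)W_0^{j+k}\}$. The right sides of the normal equations are

$$\frac1n\sum_i\varpi(\hat Z_i)\hat Z_i^jA_i/\phi(\hat Z_i)^2,\qquad 0\le j\le 4q.$$

Since $\max_i|\Phi(\hat Z_i)-U_i|=O_p(n^{-1/2})$, (A.17) allows us to replace $\hat Z_i$ by $Z_{i0}$ at cost $O_p(\sigma^2n^{-1/2})$. Now use (A.19), and then (A.18) with $b=1$ and $g(z)=\varpi(z)z^j\pi_*(z)/\sigma^2$. The right sides become

$$E\{\varpi(W_0)W_0^j\pi_*(W_0)\}+O_p(\sigma^2r^{1/2}).$$

Thus the coefficients of $\hat\pi-\pi_*$ are $O_p(\sigma^2r^{1/2})$. Uniformly over $i$ with $Z_{i0}\in\mathcal I$, it follows that

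$$\hat\pi(\hat Z_i)\phi(\hat Z_i)^2=\mu(Z_{i0})\{1+O_p(r^{1/2})\}.$$

*Step 4: cancellation.* By (A.17), $n^{-1}\sum_i|\psi(Z_{i0})|A_i/\mu(Z_{i0})=O_p(1)$. Substitute the last display into (4.2), and apply (A.18) with $g=\psi$ and $b=h$:

$$\tilde f(x)=\tfrac32P_n\psi-\tfrac12\{P\psi+3(P_n-P)\psi\}+O_p(r^{1/2})=P\psi+O_p(r^{1/2}).$$

Finally, $P\psi-f(x)=O(h^\beta)=O(r^{1/2})$. ∎
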